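\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Capa}{\mathrm{Cap}}
\newcommand{\OH}{\mathrm{OH}}
\newcommand{\sk}{\mathsf{sk}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{fact}{Fact}

\title{Key-Optimal Steganography\\ against Adversarial Substitutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
Against a passive warden, $(1+o(1))n$ key bits suffice to hide an $n$-bit message in an unknown, history-dependent channel with information-theoretic security. We determine the asymptotically optimal key length when the warden may also overwrite any $\alpha$ fraction of the transmitted symbols. The alphabet is fixed and finite, the sender can sample the channel at any history, and the receiver has no access to it. For the class of channels of min-entropy $\delta\le1$, the optimal ratio of key length to message length is exactly
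\[
\frac{p(1-p)}{(p-\alpha)(1-p-\alpha)},\qquad p=1-2^{-\delta},
\]
when $0<\alpha<p$, and is infinite when $\alpha\ge p$. For every $\delta$ we characterize the whole trade-off between key rate and message rate by a single-letter formula. Both results extend to channels whose entropy lies in an adaptively chosen fraction of the positions. Our stegosystem is perfectly secure, runs in polynomial time and produces a stegotext of linear length. The matching lower bound allows unbounded computation, free public randomness and stegotexts of any length.
\end{abstract}

\section{Introduction}

In Simmons' prisoners' problem~\cite{Sim}, Alice wants to pass a secret to Bob through a warden who tolerates only ordinary traffic. Ordinary traffic is modeled by a \emph{channel}, which gives the distribution of the next symbol after each history. Security may be information-theoretic~\cite{Cac} or computational~\cite{HLA}. Since real channels are not known precisely, one wants a \emph{black-box} protocol~\cite{HLA,DIRR}, in which Alice only draws samples and Bob knows only a bound on the entropy.

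Kiayias, Raekow, Russell and Shashidhar~\cite{KRRS} studied the steganographic counterpart of the one-time pad. They measured it by its \emph{overhead}, the number of key bits per message bit. Kiayias, Russell and Shashidhar~\cite{KRS} reduced the overhead to $1+o(1)$ by combining rejection sampling with a randomness extractor. Their warden only watches. But a warden who carries the messages can also alter them. The protocol of~\cite{KRS} applies its extractor to blocks of growing length, so a warden who may change one symbol in a hundred can touch every block.

In this paper we find the optimal overhead against such a warden. He is computationally unbounded, knows the channel and the message, reads the whole stegotext, and then replaces up to an $\alpha$ fraction of its symbols. We work with \emph{$(\delta,\beta)$-rich} channels, defined in Section~\ref{sec:channel}. They include all channels in which, along every text, at least a $\beta$ fraction of the symbols have conditional min-entropy at least $\delta$. The case $\beta=1$ is the model of~\cite{KRS}.

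\begin{theorem}\label{thm:main}
Fix a finite alphabet $\Sigma$ and constants $0<\delta\le\log|\Sigma|$, $0<\beta\le1$ and $0<\alpha<1$. Put $p=1-2^{-\delta}$ and $\alpha'=\alpha/\beta$. Let $\OH$ be the optimal asymptotic overhead of one-time stegosystems that work for all $(\delta,\beta)$-rich channels and tolerate an $\alpha$ fraction of adversarial substitutions.
\begin{enumerate}
\item If $\delta\le1$ and $\alpha'<p$, then
$\displaystyle \OH=\frac{p(1-p)}{(p-\alpha')(1-p-\alpha')}$.
\item For every $\delta$, if $\alpha'<p$ then
$\frac{p}{p-\alpha'}\le\OH\le\bigl(\frac{p}{p-\alpha'}\bigr)^2$. If $\alpha'\ge p$ then $\OH=\infty$.
\item If $\alpha'<1$, then $\OH\to1/(1-\alpha')$ as $\delta\to\infty$, uniformly over alphabets of size at least $2^\delta$.
\end{enumerate}
Every overhead above $\OH$ is achieved, for long $n$-bit messages, by a perfectly secure polynomial-time stegosystem with $O(n)$ stegotext symbols, $O(n)$ channel queries and decoding error $2^{-\Omega(n/\log^2n)}$.
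\end{theorem}

For example, let $\delta=\beta=1$. Then $\OH=(1-2\alpha)^{-2}$ for every alphabet. Over two symbols the only such channel is the fair coin. So a single protocol serves all history-dependent channels with one bit of min-entropy per symbol, at the same overhead as the best protocol for a known fair coin. At $\alpha=0.1$ this overhead is $1.5625$. Padding a capacity-achieving error-correcting code costs about $1.88$, even for the fair coin.

We derive Theorem~\ref{thm:main} from Theorem~\ref{thm:region}, which gives the optimal message rate at every key rate, for all $\Sigma$, $\delta$ and $\beta$. Our results concern substitutions only, not insertions or deletions. They are asymptotic, and the constants hidden in the construction are very large.

\paragraph{Earlier work.}
Computationally secure robust stegosystems appear in~\cite{HLA} and, through pseudorandom codes, in~\cite{CG}. There the key is stretched cryptographically, so overhead is not an issue. The recent protocol of Guo et al.~\cite{Guo} has a receiver who does not know the channel, but excludes tampering.

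The closest information-theoretic result is that of Wang and Moulin~\cite{WM}. They found the capacity of perfectly secure steganography with an active warden, for a known i.i.d.\ cover distribution. Their key is a random permutation of the $N$ stegotext positions and so has $\Theta(N\log N)$ bits. Key rates in related models with known memoryless statistics are studied in~\cite{Mer,LWKW}. For a fair coin under random noise, $(1-2\alpha)^2$ is the classical strong data processing constant~\cite{AG}, which also governs the generation of common randomness~\cite{AC}. What is new here is the exact key cost when the channel is unknown and has arbitrary memory, and an efficient protocol that approaches it.

\paragraph{Techniques.}
We regard the next-symbol distribution as a \emph{state} that Alice can learn and Bob cannot. This leads to the binning of Gelfand and Pinsker~\cite{GP} and to a game like those used for watermarking~\cite{MO}. Our states, however, depend on the text already sent. The main technical step (Lemma~\ref{lem:block}) shows that this dependence costs nothing. It supplies a noise-tolerant replacement for the extractor of~\cite{KRS}, and its proof uses causal conditioning~\cite{Mas} and soft covering~\cite{Cuff}.

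Perfect security comes from coupling the pad exactly with the empirical distribution of Alice's samples. Couplings and selection among independent samples have been used for this purpose before~\cite{SW,BW}. We reuse seeds across blocks as in~\cite{KRS}, and we spread the warden's errors by secret scrambling as in~\cite{Lip,Smi}. Finally, we solve the game for $\delta\le1$. Alice's strategy is a low-rate form of dirty-paper coding~\cite{Cos}, and the warden's is the binary rate--distortion test channel.

\section{Preliminaries}

Logarithms are binary. We write $H$, $H_\infty$ and $I$ for entropy, min-entropy and mutual information, $\Delta$ for statistical distance and $d$ for Hamming distance. The alphabet $\Sigma=\{1,\dots,q\}$ and the numbers $\delta,\beta,\alpha$ are constants throughout. We use the inequalities of Azuma and McDiarmid and the following four facts. The last two are proved in Appendix~\ref{app:omitted}.

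\begin{fact}[\cite{Fan}]\label{f:fan}
Let $F(V,W)$ be real-valued, and convex and continuous in $W$, which ranges over a compact convex subset of a Euclidean space. Suppose that for all $V_1,V_2$ and $t\in[0,1]$ some $V$ has $F(V,\cdot)\ge tF(V_1,\cdot)+(1-t)F(V_2,\cdot)$. Then $\min_W\sup_VF=\sup_V\min_WF$.
\end{fact}

\begin{fact}[concatenated codes; see~\cite{Jus}]\label{f:code}
For every $\eta>0$ there is $\gamma>0$ such that, for all large $w$, some binary code of length $w$ and rate at least $1-\eta$ can be encoded, and decoded from $\gamma w$ errors, in time polynomial in $w$.
\end{fact}

\begin{fact}[soft covering; cf.~\cite{Cuff}]\label{f:cover}
Let $U$ have density $f$ with respect to a distribution $Q$, and let $u_1,\dots,u_M$ be independent samples from $Q$. For every $\theta>0$,
\[
\E\Bigl|\frac1M\sum_lf(u_l)-1\Bigr|\le2\Pr[f(U)>\theta]+\sqrt{\theta/M}.
\]
\end{fact}

\begin{fact}[rounding; cf.~\cite{AWR}]\label{f:round}
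Let the row sums and column sums of a nonnegative matrix $\mu$ be at $\ell_1$-distances $\epsilon_1$ and $\epsilon_2$ from two nonnegative vectors with equal totals. Then some nonnegative matrix $\Gamma$ has these vectors as its row and column sums and satisfies $\|\Gamma-\mu\|_1\le3(\epsilon_1+\epsilon_2)$.
\end{fact}

\subsection{The channel model}\label{sec:channel}

A channel is a family $\{C_h\}_{h\in\Sigma^*}$ of distributions on $\Sigma$. We write $C_h^L$ for the law of the next $L$ symbols after $h$. Any earlier conversation is absorbed into the channel, so we start from the empty history and omit it from the notation. As in~\cite{AH,KRS}, Alice has an oracle $\mathcal O$ that returns a fresh sample of $C_h$ for any $h$ she names.

The \emph{content} of a nonnegative vector $P\in\mathbb R^\Sigma$ is
\[
a(P)=\max\Bigl\{\sum_xw_x\;:\;0\le w_x\le P(x)\text{ and }w_x\le2^{-\delta}\sum_{x'}w_{x'}\text{ for all }x\Bigr\}.
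\]
This function is positively homogeneous, and it is continuous by linear programming duality. For a distribution $P$, it is the largest $a$ such that $P=aP_1+(1-a)P_0$ for distributions $P_0,P_1$ with $H_\infty(P_1)\ge\delta$. In particular, $a(P)=1$ exactly when $H_\infty(P)\ge\delta$. For $\delta=1$ we have $a(P)=\min\{1,\,2(1-\max_xP(x))\}$.

\begin{definition}
A channel is \emph{$(\delta,\beta)$-rich} for length $N$, or simply \emph{rich}, if $\sum_{i=1}^Na(C_{x_1\cdots x_{i-1}})\ge\beta N$ for every $x$ in the support of $C^N$.
\end{definition}

\subsection{One-time stegosystems with an active warden}

A one-time stegosystem with parameters $(n,k,N)$ is a triple $(SK,SE,SD)$ of randomized algorithms.
\begin{itemize}
\item $SK$ outputs a secret key $\sk\in\{0,1\}^k$ and possibly a public string $\xi$, independently of the channel.
\item $SE(\sk,\xi,m;\mathcal O)$ maps a message $m\in\{0,1\}^n$ to a stegotext in $\Sigma^N$.
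\item $SD(\sk,\xi,y)$ maps $y\in\Sigma^N$ to a message. It has no oracle.
\end{itemize}

\begin{definition}[Security]
The system is \emph{$\epsilon$-secure} if for every rich channel and every $m$ we have $\Delta[(\xi,SE(\sk,\xi,m;\mathcal O)),(\xi,X)]\le\epsilon$, where $X\sim C^N$ is independent of $\xi$. It is \emph{perfectly secure} if $\epsilon=0$.
\end{definition}

\begin{definition}[Correctness]
A \emph{warden} is a randomized map $(\xi,x)\mapsto y$ with $d(x,y)\le\alpha N$. The system is \emph{$\epsilon$-correct} if for every rich channel, every $m$ and every warden, $SD$ recovers $m$ from the altered stegotext with probability at least $1-\epsilon$.
\end{definition}

\paragraph{Overhead.}
We define $\OH$ as the infimum of $\liminf k/n$ over all sequences of $\epsilon$-secure, $\epsilon$-correct systems with $n\to\infty$ and $\epsilon\to0$. Neither $N$ nor the running time is restricted.

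\subsection{A game on one symbol}

Let $P^{(1)}$ be the distribution that gives mass $2^{-\delta}$ to each of the first $\lfloor2^\delta\rfloor$ symbols and any remaining mass to the next. Let $P^{(0)}$ be the point mass at $1$. A \emph{state} is a pair $s=(a,\pi)$ of a bit and a permutation of $\Sigma$. It is \emph{active} if $a=1$. Let $P_s$ be the image of $P^{(a)}$ under $\pi$.

Draw a state $S=(A,\Pi)$, where $\Pr[A=1]=\beta$ and $\Pi$ is uniform and independent of $A$. Then draw $X\sim P_S$. Alice chooses a kernel $V(u|s,x)$ into any finite set, and the warden chooses an \emph{attack} $W(y|s,x)$ into $\Sigma$. These produce $U$ and $Y$, independently given $(S,X)$. The attack is \emph{admissible} if $\Pr[Y\ne X]\le\alpha$. Define
\begin{gather*}
K(V)=I(U;X|S),\qquad R(V,W)=I(U;Y)-I(U;S),\\
R(V)=\min_{W\text{ admissible}}R(V,W),\qquad
\Capa(\kappa)=\sup\{R(V):K(V)\le\kappa\}.
\end{gather*}
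Since $I(U;Y)\le I(U;S,X)$, we have $R(V,W)\le K(V)$. A constant $U$ gives $R=K=0$. Alice can \emph{time-share} by choosing among kernels with an independent coin and including the coin in $U$. This averages both $K(V)$ and $R(V,W)$.

We write $Q$ for the law of $U$ and $V(u|s)=\sum_xP_s(x)V(u|s,x)$. We discard values with $Q(u)=0$, and we set $V(\cdot|s,x)=Q$ on pairs of probability zero.

\begin{lemma}\label{lem:game}
\emph{(i)} For each $\kappa\ge0$, some admissible $W^*$ satisfies $R(V,W^*)\le\Capa(\kappa)$ for all $V$ with $K(V)\le\kappa$.

\emph{(ii)} For each $V$ and $\eta>0$ there are $\tau\ge0$ and a real function $g(u,y)$, with $\sum_uQ(u)2^{g(u,y)}\le1$ for all $y$, such that
\[
\chi(s,x)=\min_y\Bigl\{\sum_uV(u|s,x)g(u,y)+\tau(\one[y\ne x]-\alpha)\Bigr\}
\]
satisfies $\E\chi(S,X)-I(U;S)\ge R(V)-\eta$.
\end{lemma}

\begin{proof}
$R(V,W)$ is convex and continuous in $W$, so (i) follows from time-sharing and Fact~\ref{f:fan}.

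For (ii), the allowed pairs $(g,\tau)$ form a convex set, and
$F=\E g(U,Y)+\tau(\Pr[Y\ne X]-\alpha)$
is affine in $(g,\tau)$ and in $W$. Let $W$ range over all attacks. By the variational formula for relative entropy, $\sup_{g,\tau}F$ equals $I(U;Y)$ if $W$ is admissible, and it is $+\infty$ otherwise. Also $\min_WF=\E\chi(S,X)$. Apply Fact~\ref{f:fan}. \qed
\end{proof}

\begin{theorem}\label{thm:region}
Fix $\Sigma$, $0<\delta\le\log q$, $0<\beta\le1$ and $0\le\alpha<1$.

\emph{(a)} Let $0<R_0<\Capa(\kappa)$. For all large $N$ there is a perfectly secure, $2^{-\Omega(N/\log^2N)}$-correct stegosystem with $n\ge R_0N$ and $k\le\kappa N$. It has no public string, runs in time polynomial in $N$ and makes $O(N)$ queries.

\emph{(b)} If $\alpha>0$, every $\epsilon_1$-secure, $\epsilon_2$-correct stegosystem satisfies
\[
(1-\epsilon_1-\epsilon_2-o(1))\,n\le N\,\Capa(k/N)+N^{-1/4}\min\{k,N\log q\}+1,
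\]
where $o(1)$ depends only on $N,\alpha,\beta$ and tends to $0$ as $N\to\infty$.
\end{theorem}

\section{The construction}

In this section we prove Theorem~\ref{thm:region}(a). Fix $V$ with $R=R(V)>0$ and put $K=K(V)$. Fix $0<\eta<\min\{1,R/7\}$ and take $g,\tau,\chi$ from Lemma~\ref{lem:game}.

\subsection{A noise-tolerant extractor for blocks}

For $a\in\{0,1\}$, let $\E_a$ denote expectation in the game with $A$ set to $a$, keeping $V$ and $Q$ unchanged. Put
\[
b_a=\E_a\log\frac{V(U|S)}{Q(U)}\ge0,\qquad\rho_a=\E_a\chi(S,X)-b_a.
\]
We work with blocks of $L$ symbols. Each block will have a \emph{weight} $e\in\{0,\dots,L\}$, which counts its active states. Define
\[
b(e)=eb_1+(L-e)b_0,\qquad\rho(e)=e\rho_1+(L-e)\rho_0,\qquad\lambda(e)=\lceil eK/\beta\rceil.
\]
Lemma~\ref{lem:game}(ii) says that $\rho(\beta L)\ge L(R-\eta)$. For a distribution $P$ on $\Sigma^L$, let
\[
\bar a(P)=\E_{X\sim P}\sum_{i=1}^La\bigl(P(\cdot\,|X_{<i})\bigr)=\sum_{|h|<L}a\bigl((P[hx])_{x\in\Sigma}\bigr),
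\]
where $P[hx]$ is the probability of the prefix $hx$. The second form shows that $\bar a$ is continuous.

An ordinary extractor assigns a nearly uniform label to a block. We couple the block with an exactly uniform label, and we let Bob score candidate labels from an altered block.

\begin{definition}
A \emph{block extractor} is a finitely supported distribution of seeds $\omega$ together with an integer \emph{score} $\sigma(\omega,e,j,y)$, defined for $0\le e\le L$, $j\in\{0,1\}^{\lambda(e)}$ and $y\in\Sigma^L$, such that
\begin{equation}\label{eq:kraft}
\sum_e2^{-\lambda(e)}\sum_j2^{\sigma(\omega,e,j,y)}\le1\qquad\text{for all }\omega,y.
\end{equation}
A \emph{plan} for a distribution $P$ on $\Sigma^L$ is a joint law of the seed $\omega$, a weight $E$, a block $X\sim P$ and a label $J$, such that $\omega$ is independent of $(E,X)$ and $J$ is uniform on $\{0,1\}^{\lambda(E)}$ given $(\omega,E)$. Its \emph{value} is $\E\,v(E,X)$, where
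\[
v(e,x)=\min_y\bigl\{\E[\sigma(\omega,e,J,y)\mid E=e,X=x]+\tau(d(x,y)-\alpha L)\bigr\}.
\]
\end{definition}

By \eqref{eq:kraft}, a random label rarely scores well. The value bounds the expected score of the true label from below, with a penalty that is linear in the number of altered symbols. Because of this linearity, it will not matter how the warden divides his budget among blocks.

\begin{lemma}\label{lem:block}
For every $L$ there is a block extractor, with dyadic seed probabilities and $|\sigma|=O(L)$, such that every rational distribution $P$ on $\Sigma^L$ has two plans with rational probabilities: a \emph{working} plan with $\E[E]\ge\bar a(P)-1$, and an \emph{idle} plan with $E=0$. Each has value at least $\E\rho(E)-O(L^{2/3})$. The implied constants do not depend on $L$ or $P$.
\end{lemma}

The proof is in Appendix~\ref{app:block}.

\subsection{A one-time stegosystem}

The system uses constants $L$ and $t$, chosen in Section~\ref{sec:correct}. By uniform continuity there is a constant $T$ such that, for every $P$ on $\Sigma^L$, the empirical distribution $\hat P$ of $T$ samples has $\E\,\bar a(\hat P)\ge\bar a(P)-1$. There are finitely many possible $\hat P$, and their plans are stored in a table of constant size. We let Alice roll fair dice with a bounded number of faces, so that she samples from the plans exactly. With fair coins only, her time bound holds in expectation.

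Put $\ell=\lfloor N/L\rfloor$, $w=\lfloor\ell/t\rfloor$, $B=\lceil\log^2N\rceil$ and $\nu=\lfloor tL(R-5\eta)\rfloor$. The text consists of $\ell$ blocks and a tail of fewer than $L$ symbols. The blocks are divided into $\lceil\ell/B\rceil$ \emph{runs} of at most $B$ consecutive blocks. The parties share the following.

\begin{description}
\item[Outer code.] The message is split into $\nu$ rows, and each row is encoded by the code of Fact~\ref{f:code}. This gives columns $z_c\in\{0,1\}^\nu$ for $c\in\mathbb Z_w$, and $n\ge(1-\eta)w\nu$.
\item[Run keys.] Each run $r$ has a seed $\omega_r$, a uniform offset $o_r\in\mathbb Z_w$ and a uniformly random function $\Phi_r:\{0,1\}^\nu\to\{0,1\}^{\lambda(L)}$. Block $i$, if it lies in run $r$, belongs to \emph{group} $i+o_r\bmod w$.
\item[Pads.] Each group has a pad of $k_0=\lceil tL(K+3\eta)\rceil$ uniform bits.
\end{description}
The secret key consists of the run keys and pads, with all components independent. The two procedures are given in Figure~\ref{fig}.

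\begin{figure}[t]
\fbox{\begin{minipage}{0.96\textwidth}
\textbf{Procedure $SE$.} Extend each pad by private random bits as needed. For $i=1,\dots,\ell$, with current history $h$, run $r$ and group $c$:
\begin{enumerate}
\item Draw $T$ samples from $C_h^L$. Let $\hat P_i$ be their empirical distribution.
\item Take the working plan for $\hat P_i$ if $e_1+\dots+e_{i-1}<\beta N$, and the idle plan otherwise. Draw $e_i$ from the plan's law of $E$.
\item Let $j_i$ be the exclusive-or of the next $\lambda(e_i)$ unread bits of pad $c$ with the first $\lambda(e_i)$ bits of $\Phi_r(z_c)$.
\item Draw $x_i$ from the plan's law of $X$ given $(\omega_r,e_i,j_i)$. Append it to $h$.
\end{enumerate}
Sample the tail from the channel and output the text.

\medskip
\textbf{Procedure $SD$.} Split the input into blocks $y_i$. A \emph{parse} of group $c$ is a choice of weights $e_i'$ for its blocks with $\sum_i\lambda(e_i')\le k_0$. A parse and a candidate $z\in\{0,1\}^\nu$ determine labels $j_i'$ as in step 3. Their score is $\sum_i\sigma(\omega_{r(i)},e_i',j_i',y_i)$, where $r(i)$ is the run of block $i$. For each group take the candidate of a highest-scoring pair, breaking ties lexicographically. Then decode the outer code.
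\end{minipage}}
\caption{Embedding and extraction.}\label{fig}
\end{figure}

Bob finds the best parse by dynamic programming over the position in the pad. Both procedures therefore run in polynomial time, and Alice makes at most $TN$ queries.

\subsection{Security}

Call the list $(\hat P_i,e_i,x_i)_{i\le\ell}$, together with the tail, the \emph{record}. The \emph{filler} of a group is the string of the first $k_0$ bits of its extended pad that remain unread at the end.

\begin{lemma}\label{lem:sec}
For every channel and message, the stegotext has law exactly $C^N$. The record is independent of the run keys. Given both, the labels and fillers are independent, the fillers are uniform, and $j_i$ has the law of $J$ given $(\omega_{r(i)},e_i,x_i)$ under the plan of block $i$.
\end{lemma}

\begin{proof}
Condition on the run keys, on everything Alice has seen before block $i$, and on $\hat P_i$. Unread pad bits are uniform, so $j_i$ is uniform given $e_i$. Hence $(e_i,x_i,j_i)$ has the law $\Gamma^i_\omega$ of $(E,X,J)$ given $\omega=\omega_{r(i)}$ under the chosen plan. In particular $x_i\sim\hat P_i$. Averaging over $\hat P_i$ gives $x_i\sim C_h^L$, which proves the first claim.

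Given the run keys, the probability of a record and its labels is
\[
\Pr[\text{tail}\mid x_1\cdots x_\ell]\cdot\prod_i\Pr[\hat P_i\mid x_1\cdots x_{i-1}]\;\Gamma^i_{\omega_{r(i)}}(e_i,x_i,j_i).
\]
The plans are determined by the record, and $\sum_j\Gamma^i_\omega(e,x,j)$ does not depend on $\omega$. This gives the claims about the record and the labels. Bits that were never read are independent of all these variables. \qed
\end{proof}

\subsection{Correctness}\label{sec:correct}

\begin{lemma}\label{lem:cor}
If $L$ and then $t$ are large enough constants, the system is $2^{-\Omega(N/\log^2N)}$-correct.
\end{lemma}

\begin{proof}
Fix a rich channel, a message and a warden, and let $N$ be large.

\emph{The record.} Let $a_i$ be the sum of the contents of the true next-symbol distributions along block $i$. Given the past, $\E a_i=\bar a(C_h^L)$. If block $i$ uses a working plan, then also $\E e_i\ge\bar a(C_h^L)-2$. By Azuma's inequality, except with probability $2^{-\Omega(N)}$, the sum of $a_i-e_i$ over the working blocks is at most $3\ell$. If every block is working, richness then gives $\sum e_i\ge\beta N-L-3\ell$. Otherwise $\sum e_i\ge\beta N$. In all cases $\sum e_i\le\beta N+L$. So the average weight is within $4$ of $\beta L$.

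Let $v_i=v(e_i,x_i)$ for the plan of block $i$. Given the past, $v_i-\rho(e_i)$ has mean at least $-O(L^{2/3})$. Azuma's inequality and the linearity of $\rho$ give $\sum v_i\ge\ell(\rho(\beta L)-O(L^{2/3}))$, again except with probability $2^{-\Omega(N)}$. We can therefore fix $L\ge2/\eta$ so large that, outside these events,
\begin{equation}\label{eq:good}
\sum_iv_i\ge\ell L(R-2\eta),\qquad\sum_i\lambda(e_i)\le\ell L(K+\eta).
\end{equation}

From now on, condition on a record satisfying \eqref{eq:good} and on the warden's output $y$. The warden acts on the stegotext alone, so the run keys, labels and fillers are still distributed as in Lemma~\ref{lem:sec}. Put $\sigma_i=\sigma(\omega_{r(i)},e_i,j_i,y_i)$. The definition of $v$ gives $\E\sigma_i\ge v_i-\tau(d(x_i,y_i)-\alpha L)$. Since $\sum_id(x_i,y_i)\le\alpha N$,
\[
\sum_i\E\sigma_i\ge\ell L(R-2\eta)-\tau L\ge\ell L(R-3\eta).
\]

\emph{The true candidate.} Fix a group $c$. As $B\le w$, each run places at most one block in $c$. Each block is placed there with probability $1/w$, by an offset independent of the seeds and labels. Thus $\sum_{i\in c}\sigma_i$ is a sum of independent terms, one per run. Its mean is at least $tL(R-3\eta)$, and its variance is at most $(\ell/w)\max\sigma^2=O(tL^2)$. Likewise $\sum_{i\in c}\lambda(e_i)$ has mean at most $tL(K+2\eta)$, because $\ell/w\to t$, and variance $O(tL^2)$. By Chebyshev's inequality, with probability $1-O(\eta^{-2}t^{-1})$ the true weights form a parse, and $z_c$ scores at least $tL(R-4\eta)$ with it.

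\emph{False candidates.} Condition further on all seeds, offsets, labels and fillers, and on all values $\Phi_r(z_c)$. These determine pad $c$. For $z\ne z_c$, the values $\Phi_r(z)$ remain independent and uniform. The blocks of $c$ lie in different runs, so under any fixed parse the labels derived from $z$ are independent and uniform. Multiplying \eqref{eq:kraft} over the blocks shows that the sum of $2^{\text{score}}$ over all parses has expectation at most $1$. Hence the probability that some false candidate scores at least $tL(R-4\eta)$ is at most $2^{\nu-tL(R-4\eta)}\le2^{-\eta tL}$.

Fix $t$ so large that each group is decoded wrongly with probability at most $\gamma/2$, where $\gamma$ comes from Fact~\ref{f:code}.

\emph{Concentration.} The number of wrongly decoded groups is a function of independent variables: one for each run (its key and labels) and one for each group (its filler). Changing a variable of the first kind affects at most $2B$ groups, and changing one of the second kind affects one group. The squares of these bounds sum to $O(NB)$. By McDiarmid's inequality, more than $\gamma w$ groups are wrong with probability $2^{-\Omega(N/B)}$. Otherwise the outer code recovers every row. \qed
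\end{proof}

\subsection{Putting it all together}

A run key has $O(\log N)$ bits, so all run keys together have $O(N/\log N)$ bits. To obtain the offsets from uniform bits, generate them jointly by one modular reduction. This at most doubles the probability of each outcome, and hence the decoding error. It does not affect security, which holds for every fixed value of the run keys. For large $N$ we get
\[
k\le wk_0+o(N)\le(K+4\eta)N,\qquad n\ge(1-\eta)(R-6\eta)N.
\]
Given $R_0<\Capa(\kappa)$, time-sharing with a constant $U$ yields $V$ with $K(V)<\kappa$ and $R(V)>R_0$. Taking $\eta$ small, Lemmas~\ref{lem:sec} and~\ref{lem:cor} prove Theorem~\ref{thm:region}(a).

\section{The lower bound}

We prove Theorem~\ref{thm:region}(b). Let $N'=N-\lceil N^{2/3}\rceil$ and $\zeta=N^{-1/4}$. Take $W^*$ from Lemma~\ref{lem:game}(i) with $\kappa=k/N$. Let $W$ apply $W^*$ with probability $1-\zeta$ and leave the symbol unchanged otherwise.

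\paragraph{The channel and the attack.}
Draw independent states $S_1,\dots,S_{N'}$ as in the game. The channel emits independent symbols, with law $P_{S_i}$ at position $i\le N'$ and the uniform law afterwards. It is rich if $\sum_iA_i+N-N'\ge\beta N$. This always holds when $\beta=1$, and by Chebyshev's inequality it holds with probability $1-o(1)$ when $\beta<1$.

The attack applies $W$ independently at the first $N'$ positions and overwrites the rest with a fixed symbol. On a sample of the channel, the number of changes has mean at most $\alpha N-\alpha N^{3/4}+\lceil N^{2/3}\rceil$ and variance at most $N$. It therefore exceeds $\alpha N$ with probability $o(1)$. The actual warden carries out the attack when it is within budget and does nothing otherwise.

Let the message $M$ be uniform. For each rich channel and each message, couple the stegotext with an exact channel sample that is independent of $\xi$, so that they differ with probability at most $\epsilon_1$. For other channels take an independent sample. Apply the attack to this exact sample, ignoring the budget. Write $\mathbf S,\mathbf X,\mathbf Y$ for the first $N'$ states, sample symbols and attacked symbols. The triples $(S_i,X_i,Y_i)$ are i.i.d.\ and jointly independent of $(M,\xi)$. Moreover, $M$ can be recovered from $(\mathbf Y,\xi,\sk)$ with error at most $\epsilon=\epsilon_1+\epsilon_2+o(1)$.

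Put $\Theta=(M,\xi,\sk)$, which is independent of $\mathbf S$. Fano's inequality gives
\begin{equation}\label{eq:fano}
(1-\epsilon)n-1\le I(M;\mathbf Y|\xi,\sk)\le I(\Theta;\mathbf Y)-I(\Theta;\mathbf S).
\end{equation}

\paragraph{Reduction to one symbol.}
Following~\cite{GP}, let $U_i=(\Theta,Y_{<i},S_{>i})$. It is independent of $Y_i$ given $(S_i,X_i)$. Since the triples are independent,
\[
I(\Theta;Y_{\le i},S_{>i})-I(\Theta;Y_{<i},S_{\ge i})=I(U_i;Y_i)-I(U_i;S_i).
\]
So the right side of \eqref{eq:fano} equals $\sum_i[I(U_i;Y_i)-I(U_i;S_i)]$. For the key, we use $I(M,\xi;\mathbf X|\mathbf S)=0$ to obtain
\begin{align*}
k\ge I(\sk;\mathbf X|M,\xi,\mathbf S)=I(\Theta;\mathbf X|\mathbf S)
&=\sum_iI(\Theta,X_{<i},S_{\ne i};X_i|S_i)\\
&\ge\sum_iI(U_i;X_i|S_i).
\end{align*}
The last step holds because $Y_{<i}$ is generated from $(S_{<i},X_{<i})$ with fresh randomness.

Let $V$ time-share the kernels of the $U_i$, each with weight $1/N$, and a constant with the remaining weight. Then $K(V)\le\min\{k/N,\log q\}$ and $(1-\epsilon)n-1\le N\,R(V,W)$. By convexity in the attack,
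\[
R(V,W)\le(1-\zeta)R(V,W^*)+\zeta K(V)\le\Capa(k/N)+\zeta K(V).
\]
This proves Theorem~\ref{thm:region}(b). \qed

\section{The optimal overhead}

We now prove Theorem~\ref{thm:main}. Let $\Lambda=\sup_{\kappa>0}\Capa(\kappa)/\kappa$. In any sequence of systems with $n\to\infty$ and vanishing error, $N\to\infty$ by Fano's inequality on the uniform channel. Theorem~\ref{thm:region}(b) then gives $(1-o(1))n\le(\Lambda+o(1))k+1$. Together with part (a), this shows that
\[
\OH=1/\Lambda,
\]
and it proves the last sentence of Theorem~\ref{thm:main}. It remains to evaluate $\Lambda$.

\subsection{Strategies for Alice}

\begin{lemma}\label{lem:tilt}
Let $f=f(S,X)$ take values in $\mathbb R^\Sigma$, let $\bar f=\E[f|S]$, and suppose that $\E\|f-\bar f\|^2>0$ in the Euclidean norm. If the coordinate $f_Y$ satisfies $\E f_Y\ge c\ge0$ under every admissible attack, then
\[
\Lambda\ge\frac{c^2-\E\|\bar f\|^2}{\E\|f-\bar f\|^2}.
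\]
\end{lemma}

\begin{proof}
For small $\varepsilon>0$ and $u\in\{\pm1\}^\Sigma$, let $V(u|s,x)=2^{-q}(1+\varepsilon\langle u,f(s,x)\rangle)$. Let $Z$ be any of $S$, $(S,X)$ and $Y$. The law of $U$ given $Z$ has the same form, with $\E[f|Z]$ in place of $f$. A Taylor expansion gives, uniformly in the attack,
\[
H(U|Z)=q-\frac{\varepsilon^2}{2\ln2}\,\E\bigl\|\E[f|Z]\bigr\|^2+O(\varepsilon^3).
\]
Now $R(V,W)=H(U|S)-H(U|Y)$ and $K(V)=H(U|S)-H(U|S,X)$. Also $\E\|\E[f|Y]\|^2\ge\E\bigl(\E[f_Y|Y]^2\bigr)\ge c^2$. Let $\varepsilon\to0$. \qed
\end{proof}

Write $\one_x$ and $\one_D$ for the indicator vectors of a symbol and of a set.

\paragraph{The case $\delta\le1$, $\alpha'<p$.}
For an active state, $P_s$ is supported on a pair $D$ and has probabilities $1-p$ and $p$. Let $c=1-2\alpha'$. Take $f=\one_x-\alpha'\one_D$ on active states and $f=c\one_x$ on the others. Changing the symbol lowers $f_Y$ by at most $1$, so
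\[
\E f_Y\ge\beta(1-\alpha')+(1-\beta)c-\alpha=c.
\]
We have $\E\|\bar f\|^2=\beta\bigl((1-p-\alpha')^2+(p-\alpha')^2\bigr)+(1-\beta)c^2$ and $\E\|f-\bar f\|^2=2\beta p(1-p)$. Since $c=(1-p-\alpha')+(p-\alpha')$, Lemma~\ref{lem:tilt} gives
\begin{equation}\label{eq:theta}
\Lambda\ge\theta:=\frac{(p-\alpha')(1-p-\alpha')}{p(1-p)}.
\end{equation}

\paragraph{Any $\delta$, with $\alpha'<p$.}
Let $c=1-\alpha'/p$ and $f=\one_x-(1-c)P_s$. Since $\E\max_yP_S(y)=1-\beta p$, we get $\E f_Y\ge1-\alpha-(1-c)(1-\beta p)=c$. Here $\bar f=cP_S$ and $\E\|f-\bar f\|^2=1-\E\|P_S\|^2$. Hence $\Lambda\ge(1-\alpha'/p)^2$.

\paragraph{Large $\delta$.}
Let $G=\lfloor2^\delta\rfloor\ge2$. Let $U$ be a uniformly random function $\Sigma\to\{1,\dots,G\}$, conditioned on $U(X)=1$ when the state is active. Then $H(U|S,X)=(q-\beta)\log G$, so $K(V)\le\beta\log G$. Given an active state $s$, the density of $U$ relative to the uniform law has second moment $1+(G-1)\|P_s\|^2\le2$. Hence $H(U|S)\ge q\log G-1$. Finally $\Pr[U(Y)=1]\ge\beta-\alpha$, so $H(U|Y)\le(q-\beta+\alpha)\log G+1$. Therefore $\Lambda\ge1-\alpha'-2/(\beta\log G)$.

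\subsection{Strategies for the warden}

For any $\delta$, the warden can replace $X$ by the most likely symbol $\Pi(1)$, independently with probability $\min\{1,\alpha'/p\}$. This is admissible because $\Pr[X\ne\Pi(1)]=\beta p$. By convexity,
\[
R(V,W)\le I(U;Y|S)\le\max\{0,1-\alpha'/p\}\,K(V).
\]
So $\Lambda\le\max\{0,1-\alpha'/p\}$. With Alice's last two strategies, this proves parts 2 and 3 of Theorem~\ref{thm:main}. Part 1 follows from \eqref{eq:theta} and the next lemma.

\begin{lemma}
If $\delta\le1$ and $\alpha'<p$, some admissible $W$ satisfies $R(V,W)\le\theta K(V)$ for all $V$.
\end{lemma}

\begin{proof}
Put $c=1-2\alpha'$ and $\mu=1-2p$. Then $0\le\mu<c$ and $c^2=\theta+(1-\theta)\mu^2$.

On an inactive state let $Y=X$, and put $D=S$. On an active state put $D=\{\Pi(1),\Pi(2)\}$, and identify this unordered pair with $\{\pm1\}$. Given $D$, both $S_0=\Pi(1)$ and $X$ are uniform signs, and $\E[S_0X]=\mu$. The same joint law arises from the Markov chain $S_0\to Y\to X$ of uniform signs with $\E[S_0Y]=\mu/c$ and $\E[YX]=c$. Let $W$ be the law of $Y$ given $(S_0,X)$ in this chain. Then $\Pr[Y\ne X]=\beta\alpha'=\alpha$.

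Fix an active value of $D$. The function $\E[Y|S_0,X]$ is odd on $\{\pm1\}^2$, and therefore linear. Its correlations with $X$ and $S_0$ determine it:
\[
\E[Y|S_0,X]=\frac{\theta X+(1-\theta)\mu S_0}{c}.
\]
Let $\bar s,\bar x,\bar y$ be the means of $S_0,X,Y$ given $D$ and $U=u$. Since $Y$ is independent of $U$ given $(S,X)$, the Cauchy--Schwarz inequality gives
\[
\bar y^2=\frac{(\theta\bar x+(1-\theta)\mu\bar s)^2}{\theta+(1-\theta)\mu^2}\le\theta\bar x^2+(1-\theta)\bar s^2.
\]
A sign with mean $z$ has entropy $1-\varphi(z^2)$, where
$\varphi(t)=\frac1{\ln2}\sum_{i\ge1}\frac{t^i}{2i(2i-1)}$
is increasing and convex on $[0,1]$. Apply $\varphi$ and average over $u$ and $D$. Inactive values of $D$ contribute zero to every term. Since $S_0$ is a function of $S$, we obtain
\begin{align*}
I(U;Y|D)&\le\theta I(U;X|D)+(1-\theta)I(U;S|D)\\
&\le I(U;S|D)+\theta I(U;X|S).
\end{align*}
Now add $I(U;D)$ to both sides. As $D$ is a function of $S$, this gives $I(U;Y)\le I(U;S)+\theta K(V)$. \qed
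\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AC} R. Ahlswede, I. Csisz\'ar. Common randomness in information theory and cryptography II. \emph{IEEE Trans. Inf. Theory} 44, 1998.
\bibitem{AG} R. Ahlswede, P. G\'acs. Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Ann. Probab.} 4, 1976.
\bibitem{AH} L. von Ahn, N. Hopper. Public-key steganography. \emph{Eurocrypt} 2004.
\bibitem{AWR} J. Altschuler, J. Weed, P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. \emph{NIPS} 2017.
\bibitem{BW} D. Bahri, J. Wieting. A watermark for black-box language models. Preprint, 2024.
\bibitem{Cac} C. Cachin. An information-theoretic model for steganography. \emph{Information Hiding} 1998.
\bibitem{CG} M. Christ, S. Gunn. Pseudorandom error-correcting codes. \emph{Crypto} 2024.
\bibitem{Cos} M. Costa. Writing on dirty paper. \emph{IEEE Trans. Inf. Theory} 29, 1983.
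\bibitem{Cuff} P. Cuff. Distributed channel synthesis. \emph{IEEE Trans. Inf. Theory} 59, 2013.
\bibitem{DIRR} N. Dedi\'c, G. Itkis, L. Reyzin, S. Russell. Upper and lower bounds on black-box steganography. \emph{J. Cryptology} 22, 2009.
\bibitem{Fan} K. Fan. Minimax theorems. \emph{Proc. Nat. Acad. Sci. USA} 39, 1953.
\bibitem{GP} S. Gelfand, M. Pinsker. Coding for channel with random parameters. \emph{Probl. Control Inf. Theory} 9, 1980.
\bibitem{Guo} S. Guo, S. Vithana, A. Gilani, L. Sankar, O. Kosut, F. Calmon. Feedback coding enables inference-time covert agentic communication. arXiv:2609.24994.
\bibitem{HLA} N. Hopper, J. Langford, L. von Ahn. Provably secure steganography. \emph{Crypto} 2002.
\bibitem{Jus} J. Justesen. A class of constructive asymptotically good algebraic codes. \emph{IEEE Trans. Inf. Theory} 18, 1972.
\bibitem{KRRS} A. Kiayias, Y. Raekow, A. Russell, N. Shashidhar. Efficient steganography with provable security guarantees. arXiv:0909.3658.
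\bibitem{KRS} A. Kiayias, A. Russell, N. Shashidhar. Randomness efficient steganography. arXiv:0909.4575.
\bibitem{LWKW} S.-H. Lee, L. Wang, A. Khisti, G. Wornell. Covert communication with channel-state information at the transmitter. \emph{IEEE Trans. Inf. Forensics Secur.} 13, 2018.
\bibitem{Lip} R. Lipton. A new approach to information theory. \emph{STACS} 1994.
\bibitem{Mas} J. Massey. Causality, feedback and directed information. \emph{ISITA} 1990.
\bibitem{Mer} N. Merhav. On joint coding for watermarking and encryption. arXiv:cs/0509064.
\bibitem{MO} P. Moulin, J. O'Sullivan. Information-theoretic analysis of information hiding. \emph{IEEE Trans. Inf. Theory} 49, 2003.
\bibitem{SW} C. Schroeder de Witt, S. Sokota, J. Z. Kolter, J. Foerster, M. Strohmeier. Perfectly secure steganography using minimum entropy coupling. \emph{ICLR} 2023.
\bibitem{Sim} G. Simmons. The prisoners' problem and the subliminal channel. \emph{Crypto} 1983.
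\bibitem{Smi} A. Smith. Scrambling adversarial errors using few random bits, optimal information reconciliation, and better private codes. \emph{SODA} 2007.
\bibitem{WM} Y. Wang, P. Moulin. Perfectly secure steganography: capacity, error exponents, and code constructions. \emph{IEEE Trans. Inf. Theory} 54, 2008.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:block}}\label{app:block}

In this appendix $S$, $X$ and $U$ denote sequences of length $L$.

\paragraph{The extractor.}
Put $M_e=\lceil2^{b(e)+3L^{2/3}}\rceil$. A seed $\omega$ consists of uniform permutations $\pi=(\pi_1,\dots,\pi_L)$ of $\Sigma$ and words $u(e,j,l)\sim Q^L$, for $0\le e\le L$, $j\in\{0,1\}^{\lambda(e)}$ and $1\le l\le M_e$. All of these are independent. Define
\begin{gather*}
G_\pi(u,y)=\sum_ig(u_i,\pi_i(y_i)),\qquad
F(\omega,e,j,y)=\frac1{M_e}\sum_l2^{G_\pi(u(e,j,l),y)},\\
\bar F(\omega,y)=\sum_e2^{-\lambda(e)}\sum_jF(\omega,e,j,y),\qquad
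\sigma=\lfloor\log F-\log\bar F\rfloor.
\end{gather*}
Then \eqref{eq:kraft} holds, and both $|\log F|$ and $|\sigma|$ are $O(L)$. The constraint on $g$ gives $\E_\omega\bar F(\omega,y)\le L+1$ for every $y$. None of these objects depends on $P$.

\paragraph{An ideal experiment.}
The distributions of min-entropy at least $\delta$ form a polytope. Each vertex has at most one coordinate strictly between $0$ and $2^{-\delta}$, so the vertices are the $P_s$ with $s$ active. Every distribution is a mixture of the $P_s$ with $s$ inactive. We can therefore generate $X\sim P$ as follows: at step $i$, draw a state $S_i=(A_i,\Pi_i)$ from a law depending on $X_{<i}$, and then draw $X_i\sim P_{S_i}$. For the working plan we arrange that $\Pr[A_i=1|X_{<i}]=a(P(\cdot\,|X_{<i}))$. For the idle plan we take $A_i=0$. The weight $E=\sum_iA_i$ has mean $\bar a(P)$ in the first case and is zero in the second.

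Draw $\pi$ independently of $(S,X)$. Put $S_i'=(A_i,\pi_i\Pi_i)$ and $X_i'=\pi_i(X_i)$, and draw $U_i\sim V(\cdot|S_i',X_i')$ with fresh randomness. The uniformity of $\pi_i$ gives the following property.
\begin{quote}
$(*)$ Given $A_i=a$ and all variables with index less than $i$, the triple $(S_i',X_i',U_i)$ is distributed as in the game with $A=a$.
\end{quote}
Define three densities with respect to $Q^L$, the last only when $\Pr[E=e]>0$:
\begin{gather*}
f_1(u|\pi,s,x)=\prod_i\frac{V(u_i|s_i',x_i')}{Q(u_i)},\qquad
f_2(u|\pi,s)=\prod_i\frac{V(u_i|s_i')}{Q(u_i)},\\
f_3(u|\pi,e)=\frac{\Pr[U=u\mid\pi,E=e]}{Q^L(u)}.
\end{gather*}
In the game, $\log(V(u|s,x)/V(u|s))$ vanishes on inactive states, so its mean on active states is $K/\beta$. By $(*)$, each of
\[
\log f_1(U|\pi,S,X)-b(E)-EK/\beta\qquad\text{and}\qquad\log f_2(U|\pi,S)-b(E)
\]
is a sum of $L$ bounded martingale differences. By Chebyshev's inequality, each exceeds $L^{2/3}$ with probability $O(L^{-1/3})$.

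\paragraph{Dependence on the history.}
The function $f_2$ need not be the density of $U$ given $(\pi,S)$, because later states may reveal earlier symbols. It nevertheless controls $f_3$. Given $\pi$, $S_{\le i}$ and $U_{<i}$, the variable $U_i$ has law $V(\cdot|S_i')$. Hence
\[
\Pr[S=s,U=u\mid\pi]=Q^L(u)\,f_2(u|\pi,s)\prod_i\Pr[s_i\mid\pi,s_{<i},u_{<i}].
\]
For each fixed $u$ the last product sums to $1$ over $s$, if conditional laws on null events are defined arbitrarily. Thus, for each fixed $e$,
\[
\E\,\frac{f_3(U|\pi,e)}{f_2(U|\pi,S)}\le\E_\pi\sum_uQ^L(u)f_3(u|\pi,e)=1.
\]
Summing over $e$ shows that $f_3(U|\pi,E)/f_2(U|\pi,S)$ has mean at most $L+1$. By Markov's inequality and the preceding estimates, except with probability $O(L^{-1/3})$,
\begin{equation}\label{eq:dens}
\begin{aligned}
\log f_1(U|\pi,S,X)&\le b(E)+\lambda(E)+L^{2/3},\\
\log f_3(U|\pi,E)&\le b(E)+2L^{2/3}.
\end{aligned}
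\end{equation}

\paragraph{The plan.}
For a seed $\omega$ and a state sequence $s$ of weight $e$, put
\[
\mu_\omega(s,x,j,l)=\Pr[S=s,X=x]\;\frac{f_1(u(e,j,l)|\pi,s,x)}{2^{\lambda(e)}M_e}.
\]
Let $\mu_\omega(e,x,j)$ be the sum of these numbers over $l$ and over all $s$ of weight $e$. For each $e$ of positive probability, view it as a matrix with rows $x$ and columns $j$. Its row and column sums are
\begin{align*}
\sum_j\mu_\omega(e,x,j)&=\sum_{s\text{ of weight }e}\Pr[S=s,X=x]\cdot\frac{\sum_{j,l}f_1(u(e,j,l)|\pi,s,x)}{2^{\lambda(e)}M_e},\\
\sum_x\mu_\omega(e,x,j)&=\Pr[E=e]\,2^{-\lambda(e)}\cdot\frac{\sum_lf_3(u(e,j,l)|\pi,e)}{M_e}.
\end{align*}
A plan needs these sums to be $\Pr[E=e,X=x]$ and $\Pr[E=e]2^{-\lambda(e)}$. For fixed $\pi$, apply Fact~\ref{f:cover} to the two fractions, with the thresholds given by \eqref{eq:dens}. The square-root terms are at most $2^{-L^{2/3}/2}$, and the tail terms average to $O(L^{-1/3})$. So the total $\ell_1$-error of the row and column sums, summed over $e$, has expectation $O(L^{-1/3})$.

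Fact~\ref{f:round} now gives matrices $\Gamma_\omega(e,x,j)$ with exactly the required sums, such that
\begin{equation}\label{eq:close}
\E_\omega\sum_{e,x,j}|\Gamma_\omega(e,x,j)-\mu_\omega(e,x,j)|=O(L^{-1/3}).
\end{equation}
Take $\Gamma_\omega$ as the law of $(E,X,J)$ given $\omega$. This is a plan, and under it $(E,X)$ has the same law as in the ideal experiment.

\paragraph{Its value.}
Let $y(e,x)$ attain the minimum defining $v(e,x)$, and put $Y=y(E,X)$. Under the plan, $Y$ is independent of $\omega$. Jensen's inequality gives $\E\log\bar F(\omega,Y)\le\log(L+1)$.

By \eqref{eq:close}, replacing $\Gamma_\omega$ with $\mu_\omega$ changes the expectation of $\log F$ by $O(L^{2/3})$. In the term with index $l$, use the bound $\log F\ge G_\pi(u(e,j,l),y)-\log M_e$. When we average over the words, the factor $f_1$ turns the law $Q^L$ of $u(e,j,l)$ into the ideal law of $U$ given $(\pi,s,x)$. Since $\log M_e\le b(e)+3L^{2/3}+1$, the value of the plan is at least
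\[
\E\bigl[G_\pi(U,Y)+\tau(d(X,Y)-\alpha L)-b(E)\bigr]-O(L^{2/3}),
\]
with the expectation taken in the ideal experiment.

Condition on $(\pi,S,X)$. This fixes $Y$ and leaves $U_i$ with law $V(\cdot|S_i',X_i')$. Also $Y_i\ne X_i$ exactly when $\pi_i(Y_i)\ne X_i'$. So coordinate $i$ contributes at least $\chi(S_i',X_i')$ to the first two terms. By $(*)$, $\sum_i\E\chi(S_i',X_i')=\E[\rho(E)+b(E)]$. The value is therefore at least $\E\rho(E)-O(L^{2/3})$.

\paragraph{Rational probabilities.}
Replace the seed distribution by a dyadic one with the same support, at statistical distance at most $1/L$, and keep the matrices $\Gamma_\omega$. The value is a minimum of expectations of functions bounded by $O(L)$, so it changes by $O(1)$. For rational $P$, the conditions that make $(\Gamma_\omega)_\omega$ a plan, or a plan with $E=0$, define a rational polytope. Its rational points are dense, and the value and $\E[E]$ are continuous on it. A sufficiently close rational point gives the plan claimed. \qed

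\section{Omitted proofs}\label{app:omitted}

\begin{proof}[Fact~\ref{f:cover}]
Split $f$ into $f\one[f\le\theta]$ and $f\one[f>\theta]$. Under $Q$, the first part has variance at most $\theta$, so its sample average deviates from its mean by at most $\sqrt{\theta/M}$ in expectation. The second part is nonnegative with mean $\Pr[f(U)>\theta]$, so its expected deviation is at most twice that mean. \qed
\end{proof}

\begin{proof}[Fact~\ref{f:round}]
Scale down each row whose sum exceeds its target, and then do the same for the columns. This removes mass at most $\epsilon_1+\epsilon_2$. The remaining row deficits and column deficits are nonnegative and have a common total $D\le2\epsilon_1+\epsilon_2$. If $D>0$, add the outer product of the two deficit vectors divided by $D$. \qed
\end{proof}

\end{document}
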